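# Learning Range Restricted Horn Expressions of Bounded Arity and Cover Number in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known algorithms for learning the class of range restricted Horn expressions from entailment are exponential in the number of variables per clause. We replace this parameter by the *cover number* $w$, the fractional number of terms needed to contain all variables of a clause. It is the exponent that governs how many instances the clause can have. Our algorithm uses equivalence and membership queries and runs in time $n^{O(a+w^2\log n)}$. Here $a$ is the predicate arity, and $n$ bounds the number of predicates and the lengths of the target and the positive counterexamples. In particular, guarded range restricted expressions of constant arity are learnable in time $n^{O(\log n)}$, with arbitrary recursion and any number of variables.

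The logarithm is necessary. Even for $a=w=1$, a learner with Horn hypotheses needs time $n^{\Omega(\log n)}$ if its individual clauses have size polynomial in $n$, as ours do, and time $n^{\Omega(\log n/\log\log n)}$ in general. A simpler version of the algorithm learns all constrained Horn expressions of constant arity in polynomial time.

## 1 Introduction

In *learning from entailment*, an unknown Horn expression $T$ has to be identified by asking which clauses it implies and by proposing hypotheses. Propositional Horn expressions can be learned in polynomial time [AFP92, FP93]. A basic question of Inductive Logic Programming is how much of this survives in first order logic.

Khardon [Kha99a, Kha99b] gave algorithms for function free and for range restricted expressions. Arias and Khardon [AK00] found a more direct algorithm based on least general generalisations, and later extended it to closed expressions [AK02]. Even at constant arity, the best of these bounds is exponential in the number $k$ of variables per clause, while the VC dimension lower bounds are polynomial [Kha99a, AK06]. The dependence on $k$ has been avoided for acyclic programs, given extra queries or information about the order of derivations [Ari97, RT98]. It has also been avoided for non-recursive rules [CDK13] and for certain tree-shaped function free rules [KLOW18].

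With function symbols, $k$ is a poor measure of difficulty. If one term of a clause contains all its variables, then matching that term determines the whole substitution, and reasoning with the clause is easy. In general the number of matches is governed by a fractional cover number $w\le k$. We ask whether learning is easy whenever the number of matches is polynomial. At constant arity, the answer is that its cost is quasi-polynomial, and in general no less.

- Local Horn expressions, which include the range restricted ones, are learnable in time $n^{O(a+w^2\log n)}$ (Theorem 11).
- If every clause has a set of at most $r$ terms separating its maximal terms from its variables, time $n^{O(a+r)}$ suffices (Theorem 13). This covers all constrained expressions, with $r=a$.
- For $a=w=1$, time $n^{O(\log n)}$ is optimal among learners with Horn hypotheses and clauses of polynomial size (Theorem 18). No complexity assumption is used.

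The algorithm keeps the minimisation procedure of [AK00] and the propositional update rule of [AFP92]. It improves a counterexample by taking a product with an earlier one and minimising again, as is done for non-recursive rules in [CDK13]. With recursion this can fail, because the product may contain copies of the counterexample, and minimisation may return one of them. We introduce *filters* that destroy such copies. The main step of the proof shows that all filters can fail on only quasi-polynomially many sets of terms. It combines the case distinction of the clique versus independent set protocol [Yan91] with reweighting in the style of boosting [FS97].

Section 2 fixes notation, Section 3 describes the algorithm, and Section 4 analyses it. Section 5 treats the polynomial cases and Section 6 proves the lower bound. Section 7 sets the bounds beside earlier ones.

## 2 Preliminaries

### 2.1 Local Horn Expressions

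We work without equality, over a finite signature whose predicates have arity at most $a\geq1$. A *clause* is a definite Horn clause $\Delta\to\beta$, where $\Delta$ is a finite set of atoms. A *Horn expression* is a finite set of clauses. We use the standard fact that $T\models\Delta\to\beta$ exactly when $\beta$ can be derived from $\Delta$ by forward chaining with instances of $T$, the variables of $\Delta\to\beta$ being treated as constants. Substitutions are composed from left to right, and $\log$ is to base 2.

A *frame* is a finite set of terms closed under subterms. A term of a frame is *maximal* if it is not a proper subterm of another one. The frame $\tau(C)$ of a clause $C$ consists of all its terms and subterms. An atom or clause is *over* $\tau$ if all its terms lie in $\tau$. We write $u|_p$ for the subterm of $u$ at position $p$.

A clause is *range restricted* if every term of its consequent occurs in its antecedent, possibly as a subterm. It is *constrained* if the reverse holds. It is *guarded* if one of its atoms contains all its variables.

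**Definition 1 (Local expression)** $T$ is *local* if, whenever $\Delta\to\beta$ is over a frame $\tau$ and $T\models\Delta\to\beta$, the atom $\beta$ can be derived from $\Delta$ using only instances of $T$ over $\tau$.

This notion is due to McAllester [McA93], and corresponds to the closed expressions of [AK02]. Range restricted expressions are local, since an instance whose antecedent is over $\tau$ is over $\tau$. Constrained expressions are local, since an instance whose consequent is over $\tau$ is over $\tau$.

### 2.2 The Learning Model

A *membership query* presents a clause and is told whether the target $T$ entails it. An *equivalence query* presents a Horn expression $H$ over the given signature. The answer is "Yes" if $H$ and $T$ are logically equivalent, and learning then ends. Otherwise the answer is a clause entailed by exactly one of them. This counterexample is *positive* if $T$ entails it, and *negative* otherwise.

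At any moment of a run, $n\ge2$ bounds the number of predicates, the length of $T$, and the length of every positive counterexample received so far. Length is the number of symbols. The target has $m$ clauses, each with at most $t$ distinct terms, where $2\le t\le n$. Our algorithm never receives a negative counterexample.

### 2.3 Some definitions

**Definition 2 (Cover number)** Assign nonnegative weights to the terms of a frame so that, for every variable of the frame, the terms containing it have total weight at least 1. The *cover number* of the frame is the least possible total weight. The cover number of a clause is that of its frame, and the cover number of an expression is the maximum over its clauses.

The cover number is at most the number of variables, and at most $a$ for a guarded clause. If it is at most $w$, normalising the weights gives a distribution under which each variable occurs in a random term with probability at least $1/w$.

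**Lemma 1** *Let $\sigma$ be a frame with cover number at most $w$, and $\tau$ a frame with at most $N\ge1$ terms. At most $N^w$ substitutions $\theta$ on the variables of $\sigma$ satisfy $\sigma\theta\subseteq\tau$. They can be listed in time $S^{O(w+1)}$, where $S$ is the total length of the two frames.*

**Proof.** Grohe and Marx [GM14, Lemma 3.2 and Theorem 3.5] prove these bounds for the solutions of a constraint satisfaction instance of size $S$, with fractional edge cover number at most $w$ and at most $N$ tuples per constraint. Take one constraint for each non-ground term of $\sigma$, listing its matches with terms of $\tau$. Check the ground terms directly. ■

The exponent is exact, by the construction of [GM14, Theorem 3.7], due to Atserias, Grohe and Marx. If the cover number equals $w$, take an optimal dual solution $(y_x)$ and let each variable $x$ range over $N^{y_x}$ new variables. For suitable arbitrarily large $N$, this gives $N^w$ substitutions into a frame of at most $|\sigma|N$ terms. So a class of clauses has polynomially many instances over every frame precisely when its cover number is bounded. For local expressions of bounded cover number, entailment is decidable in polynomial time.

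From here to the end of Section 4, $T$ is local and has cover number at most $w$, an integer with $1\le w\le n$.

**Definition 3 (Diagram)** A *diagram* is a pair $B=[\tau,\Delta]$, where $\Delta$ is a set of atoms over the frame $\tau$. It *violates* a clause $C$ *via* $\theta$ if $C\theta$ is over $\tau$, has its antecedent contained in $\Delta$, and has its consequent outside $\Delta$. It is *open* if it violates a clause of $T$, and *closed* otherwise.

Let $rhs(B)$ be the set of atoms $\beta\notin\Delta$ over $\tau$ such that $T\models\Delta\to\beta$. It is computed with one membership query per atom over $\tau$. By locality, $B$ is open exactly when $rhs(B)\ne\emptyset$.

**Definition 4 (Pullback)** Let $B=[\tau,\Delta]$, and let $\sigma$ be a frame with $\sigma\phi\subseteq\tau$. The *pullback* of $B$ to $\sigma$ along $\phi$ is $[\sigma,\{\alpha\text{ over }\sigma\mid\alpha\phi\in\Delta\}]$. When $\phi$ is the identity we call it a *restriction*.

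**Lemma 2** *Let $C$ be any clause with $\tau(C)\theta\subseteq\sigma$. The pullback violates $C$ via $\theta$ if and only if $B$ violates $C$ via $\theta\phi$.*

**Proof.** An atom $\alpha$ of $C\theta$ belongs to the pullback exactly when $\alpha\phi\in\Delta$. ■

A pullback of a pullback is again a pullback. Pulling back never increases the length of the longest term.

### 2.4 Least General Generalisation

For terms $b,c$, let $\langle b,c\rangle$ be their least general generalisation [Plo70], computed with one shared table. That is,
$$\langle f(b_1,\dots,b_j),f(c_1,\dots,c_j)\rangle=f(\langle b_1,c_1\rangle,\dots,\langle b_j,c_j\rangle),$$
and every other pair receives its own new variable. The substitutions $\pi,\pi'$ that send each new variable to its two components satisfy $\langle b,c\rangle\pi=b$ and $\langle b,c\rangle\pi'=c$. Every subterm of $\langle b,c\rangle$ has the form $\langle b|_p,c|_p\rangle$. Hence the *product*
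$$\tau\times\tau'=\{\langle b,c\rangle\mid b\in\tau,\ c\in\tau'\}$$
of two frames is a frame.

Two facts follow by induction on terms. If $x\lambda=\langle x\theta,x\theta'\rangle$ for all variables $x$, then $u\lambda=\langle u\theta,u\theta'\rangle$ for all terms $u$. For any substitution $\chi$, the subterms of $\langle b,b\chi\rangle$ are the terms $\langle d,d\chi\rangle$ with $d$ a subterm of $b$.

## 3 The Algorithm

The algorithm stores frames, no two of which are renamings of each other. With each stored frame $\tau$ it keeps a sequence $\Delta_1,\Delta_2,\dots$ of sets of atoms over $\tau$.

> 1. Start with no stored frames and with $H$ empty.
> 2. While the equivalence query on $H$ returns a counterexample $E$:
>    - (a) Close the antecedent of $E$ under the instances of $H$ over $\tau(E)$. Minimise the resulting diagram on $\tau(E)$, and call the result $B$.
>    - (b) While some pairing of $B$ with a stored frame is open and minimises to a diagram with more terms than $B$, replace $B$ by that diagram.
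>    - (c) If the frame of $B$ is a renaming of a stored frame, rename $B$ accordingly. Otherwise store its frame, with an empty sequence. Write $B=[\tau,\Delta]$.
>    - (d) In the sequence of $\tau$, replace by $\Delta_i\cap\Delta$ the first $\Delta_i$ such that $\Delta_i\not\subseteq\Delta$ and $[\tau,\Delta_i\cap\Delta]$ is open. If there is none, append $\Delta$.
>    - (e) Let $H$ consist of the clauses $\Delta_i\to\beta$ with $\beta\in rhs([\sigma,\Delta_i])$, for all stored frames $\sigma$ and all $\Delta_i$ in their sequences.
> 3. Return $H$.

*Figure 1: The learning algorithm*

### 3.1 Minimising the counterexample

We use the two operations of [AK00], both of which are pullbacks. To *drop* a term $c$, restrict to the terms that do not contain $c$. To *generalise* a non-variable term $c$, replace it throughout the frame by a new variable $y$, and pull back along $y\mapsto c$.

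An open diagram is *minimal* if every such operation makes it closed. To minimise, try the operations in a fixed order, and apply any that leaves the diagram open, until none does. Each operation decreases the number of terms plus the number of non-variable terms. So at most $2|\tau|$ are applied to a diagram on $\tau$.

### 3.2 Pairings

Let $B$ have frame $\tau$, and let $\tau'$ be a stored frame. Put
$$h=\lceil3\log t\rceil,\qquad L=8wh.$$

**Definition 5 (Filter)** A *filter* is a triple $(b,A,\nu)$, where $b\in\tau$, $A$ is a list of terms of $\tau\times\tau'$ with repetitions allowed, and $0\le\nu\le L$ is an integer. It *rejects* the terms $\langle b,c\rangle$ such that $c$ is an instance of $b$ and at least $\nu$ entries of $A$ are not subterms of $\langle b,c\rangle$.

**Definition 6 (Pairing)** A set of at most $L$ filters is *admissible* if their lists are all sublists of one list of length at most $L$. Its *pairing* is the pullback of $B$, along $\pi$, to the frame of those terms of $\tau\times\tau'$ that have no rejected subterm.

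If both frames have at most $t$ terms, the number of admissible sets is at most
$$(t^2+1)^L\,\bigl(t\,2^L(L+1)+1\bigr)^L=t^{O(w^2\log t)}.\tag{1}$$

**Example 1** Let the target be $P(g(x,y,z)),P(g(x,x,x))\to Q(g(x,y,z))$. Let $B$ have the atoms $P(g(x,x,y))$, $P(g(x,x,x))$ and $Q(g(x,x,x))$. Let $\tau'$ have the maximal terms $g(x,y,x)$ and $g(x,x,x)$. With $X=\langle x,x\rangle$, $Y=\langle x,y\rangle$ and $Z=\langle y,x\rangle$, the non-variable terms of the product are
$$g(X,Y,Z),\quad g(X,X,Z),\quad g(X,Y,X),\quad g(X,X,X).$$
Without filters, minimisation may keep the second and fourth, which reproduces $B$. The filter with $b=g(x,x,y)$, the empty list and $\nu=0$ rejects only $g(X,X,Z)$. Minimisation then finds the frame of the target clause.

The algorithm uses $w$ and $t$. If they are unknown, run one copy for each pair $(w,t)$, with a share of the time proportional to $(wt)^{-2}$. Any copy that stops is correct, so this costs only a polynomial factor.

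## 4 Proof of correctness

### 4.1 Brief description

Only the cost needs proof. Lemmas 3 to 6 show that the work done for each stored frame is small, so the task is to count the stored frames.

Each stored frame is the image of a target clause under a substitution. Lemma 7 expresses the fact that it could not be improved by pairing with any earlier frame. Lemma 8 is a combinatorial bound, and we apply it twice. Lemma 9 counts the ways in which the substitutions can place function symbols. Lemma 10 counts, for each such placement, the ways in which they can identify variables.

### 4.2 Proof of correctness

**Lemma 3** *Let a minimal diagram $[\tau,\Delta]$ violate $C\in T$ via $\theta$. Then every non-variable term of $\tau$ equals $u\theta$ for some non-variable $u\in\tau(C)$. Moreover $\tau=\tau(C)\theta$, so $\tau$ has at most $t$ terms and cover number at most $w$.*

**Proof.** Suppose a non-variable $c\in\tau$ is not of this form. Let $\gamma$ be the map that replaces $c$ by a new variable, and put $x\theta'=\gamma(x\theta)$. By induction, $u\theta'=\gamma(u\theta)$ for all $u\in\tau(C)$. By Lemma 2, the diagram obtained by generalising $c$ violates $C$ via $\theta'$. This contradicts minimality.

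A non-maximal term of $\tau$ is an argument of a non-variable term, so it lies in $\tau(C)\theta$. A maximal term outside $\tau(C)\theta$ could be dropped. Hence $\tau=\tau(C)\theta$. Moving the weight of each $u$ to $u\theta$ gives a cover of $\tau$. ■

**Lemma 4** *Let $B$ be minimal with frame $\tau$, and let its pullback to $\sigma$ along $\phi$ also be minimal. If $|\sigma|\le|\tau|$, then $\phi$ is a renaming of $\sigma$ onto $\tau$.*

**Proof.** The pullback violates some $C\in T$ via some $\theta$, so $B$ violates $C$ via $\theta\phi$. By Lemma 3, $\phi$ maps $\sigma$ onto $\tau$, and is therefore a bijection. By the same lemma, each non-variable of $\tau$ is the image of a non-variable of $\sigma$. So $\phi$ maps variables to distinct variables. ■

**Lemma 5** *Throughout the run $T\models H$. The diagram reaching step 2(c) is minimal and violates no clause of $H$. Every clause of $H$ has a stored frame as its frame. If $T$ is range restricted, or constrained, then so is $H$.*

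**Proof.** We have $T\models H$ by step 2(e), so every counterexample $E$ is positive. The closure formed in step 2(a) violates no clause of $H$. It omits the consequent of $E$, so it is open. The later diagrams are pullbacks of it, and Lemma 2 applies.

Every proper subframe omits a maximal term. Hence all restrictions of a minimal diagram to proper subframes are closed. The intersection of two closed sets of atoms over one frame is closed, so every stored $[\tau,\Delta_i]$ has the same property.

Let $\beta\in rhs([\tau,\Delta_i])$. By locality, the restriction to the frame of $\Delta_i\to\beta$ is open, so this frame is $\tau$. If $T$ is constrained, the restriction to the terms and subterms of $\beta$ is already open. These then make up $\tau$, and the clause is constrained. If $T$ is range restricted, every atom derivable from $\Delta_i$ uses only terms of $\Delta_i$. ■

The next lemma is the argument of [AFP92], applied to a single frame.

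**Lemma 6** *Step 2(d) is executed at most $mt^w(nt^a+1)$ times for each stored frame $\tau$.*

**Proof.** By Lemma 1, $T$ has at most $mt^w$ instances over $\tau$. Regard them as propositional clauses, and say that a set *covers* an instance if it contains its antecedent.

Suppose the new set $\Delta$ violates an instance covered by $\Delta_i$, with consequent $\beta$. Then $\Delta_i\cap\Delta$ violates it. Also $\Delta_i\not\subseteq\Delta$, since otherwise $\Delta_i\to\beta$ would be a clause of $H$ violated by $\Delta$. So a set with index at most $i$ is replaced.

We claim that, for $i<j$, no instance violated by $\Delta_j$ is covered by $\Delta_i$. Appending preserves this, by the previous paragraph. Now let $\Delta_j$ be replaced by $\Delta_j\cap\Delta$. This set covers no new instance. An instance that it violates is violated by $\Delta_j$ or by $\Delta$. No earlier set covers such an instance, by the claim in the first case and by the previous paragraph in the second.

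Every set in the sequence violates an instance, and no two violate the same one. So there are at most $mt^w$ sets. Each can shrink at most $nt^a$ times. ■

Assign each stored frame to a clause of $T$ violated by the diagram that caused it to be stored. Fix $C\in T$. Let $\tau_1,\tau_2,\dots$ be the frames assigned to $C$, in order of storage, and let $\theta_1,\theta_2,\dots$ be the violating substitutions. Thus $\tau_l=\tau(C)\theta_l$, and all these terms have length at most $n$. We may assume that $C$ has a variable, as otherwise there is at most one frame.

**Lemma 7** *Let $i<l$. Suppose an admissible set of filters for $\tau_l\times\tau_i$ rejects no subterm of any $\langle u\theta_l,u\theta_i\rangle$ with $u\in\tau(C)$. Then there is a substitution $\chi$ with $\tau_l\chi\subseteq\tau_i$ such that no $\langle b,b\chi\rangle$ with $b\in\tau_l$ is rejected.*

**Proof.** Let $B$ be the diagram that caused $\tau_l$ to be stored. By Lemma 2, the pairing violates $C$ via $x\mapsto\langle x\theta_l,x\theta_i\rangle$. Its minimisation is a pullback of the pairing to some frame $\sigma$ along some $\phi$. Since step 2(b) ended with $B$, we have $|\sigma|\le|\tau_l|$.

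By Lemma 4, $\phi\pi$ is a renaming of $\sigma$ onto $\tau_l$. Let $\psi$ be its inverse, and put $\chi=\psi\phi\pi'$. For each $b\in\tau_l$, the term $b\psi\phi=\langle b,b\chi\rangle$ belongs to the frame of the pairing. ■

The following lemma is independent of logic, and its indices are its own.

**Lemma 8 (Counting)** *Let $z_1,\dots,z_N$ be distinct subsets of a nonempty finite set $X$. For each $l$, let $\sim_l$ be an equivalence relation on $X$ such that $z_l$ is a union of its classes. Let $\mathcal I$ be a family of at most $q$ subsets of $\{1,\dots,N\}$. Say that $I\in\mathcal I$* moves $\xi$ at $i$ *if some $\xi'$ satisfies $\xi\sim_j\xi'$ for all $j\in I$, but $\xi\not\sim_i\xi'$. Let $0<\delta\le1$, and assume:*

*(∗) For all $i<l$ and every probability distribution on $z_l\setminus z_i$, there is an $I\in\mathcal I$ with $l\in I$ such that the points moved by $I$ at $i$ have probability at least $\delta$.*

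*Then $N\le(2q+8)^{1+256\ln|X|/\delta}$.*

**Proof.** For a nonempty set $F$ of indices, the *cells* of $F$ are the classes of $\bigcap_{l\in F}\sim_l$. Each $z_l$ with $l\in F$ is a union of cells. Given positive weights $v(K)$ on the cells, define the *cost* of a union of cells $A$ by
$$\|A\|=\sum_{K\subseteq A}1/v(K).$$
Say that $F$ has *spread at most* $\Lambda$ if there are weights of total at most 1, and a union of cells $z^*$, such that $\|z_l\triangle z^*\|\le\Lambda$ for all $l\in F$. We call $z^*$ the centre. The set of all indices has spread at most $|X|^2$. A set with spread less than 1 has a single member, because every cell costs at least 1.

We first describe how to pass to a nonempty $F'\subseteq F$. Each cell of $F'$ is a union of cells of $F$. Choose among these one of least weight, and let the new cell inherit its weight and its membership in the centre. This increases neither the total weight nor $\|z_l\triangle z^*\|$ for $l\in F'$. If the total weight is now $V$, dividing all weights by $V$ multiplies all costs by $V$.

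*Claim. A set $F$ with spread at most $\Lambda$ is a union of at most $2q+8$ sets with spread at most $(1-\delta/128)\Lambda$.*

For each $I\in\mathcal I$ meeting $F$, let $M_I$ be the union of those cells of $F$ that are properly contained in a cell of $F\cap I$. Call $I$ *heavy* if these cells weigh more than $\delta/64$ in total, and *light* otherwise. We use three kinds of sets.

(a) For heavy $I$, take $F\cap I$. Passing to this set merges each cell in $M_I$ with at least one other, which removes at least half the weight of $M_I$. So $V\le1-\delta/128$, as required.

(b) For light $I$, take the set of $l\in F$ with $\|(z_l\triangle z^*)\cap M_I\|\ge\delta\Lambda/16$. Double the weights on $M_I$. The total weight becomes at most $1+\delta/64$, and for these $l$ we get $\|z_l\triangle z^*\|\le(1-\delta/32)\Lambda$. So the spread is at most $(1-\delta/64)\Lambda$.

(c) Let $G$ be the rest of $F$, with the original weights and centre. Take $i<l$ in $G$ with $z_l\setminus z_i\ne\emptyset$. Apply (∗) to a distribution that gives each cell of $z_l\setminus z_i$ probability proportional to its cost. The resulting $I$ contains $l$, so it is light. Every point moved by $I$ at $i$ lies in $M_I$. As neither $i$ nor $l$ was taken in (b),
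$$\delta\,\|z_l\setminus z_i\|\le\|(z_l\triangle z^*)\cap M_I\|+\|(z_i\triangle z^*)\cap M_I\|\le\delta\Lambda/8.$$
Thus $\|z_l\setminus z_i\|\le\Lambda/8$ for all $i<l$ in $G$.

The numbers $\|z_l\|$ lie within $\Lambda$ of $\|z^*\|$. Split $G$ into eight parts, on each of which they vary by at most $\Lambda/4$. For $i<l$ in the same part,
$$\|z_i\triangle z_l\|=2\|z_l\setminus z_i\|+\|z_i\|-\|z_l\|\le\Lambda/2.$$
Taking any of its own sets $z_i$ as the centre shows that each nonempty part has spread at most $\Lambda/2$. This proves the claim.

After $\lfloor256\ln|X|/\delta\rfloor+1$ rounds of the claim, the spread is less than 1 and all sets are singletons. ■

The *shape* of $\theta_l$ is the set of triples $(x,p,f)$ such that $x$ is a variable of $C$ and $x\theta_l$ has the function symbol $f$ at position $p$. Constants count as function symbols.

**Lemma 9** *The substitutions $\theta_l$ have $n^{O(w\log n)}$ different shapes.*

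**Proof.** By Lemma 7 with no filters, every term of every $\tau_l$ has an instance in $\tau_1$. So all these frames together use at most $tn$ positions, and at most $tn$ pairs of a position and a symbol.

Keep one index for each shape, in the original order. Let $X$ consist of all triples that occur in a shape, together with an extra point $\top$. Then $|X|\le t^2n+1$. Let $z_l$ be the shape of $\theta_l$ together with $\top$. Let $\xi\sim_l\xi'$ mean that both or neither belong to $z_l$. For $g,u\in\tau(C)$ and each position $p$ in use, put
$$I(g,u,p)=\{j\mid (u\theta_j)|_p\text{ exists and equals }g\theta_j\}.$$
There are at most $t^3n$ such sets. We verify (∗) with $\delta=1/w$.

Fix $i<l$ and a distribution on $z_l\setminus z_i$. By averaging over the cover of $C$, some $g\in\tau(C)$ contains the variable of a random triple with probability at least $1/w$. Consider the single filter with $b=g\theta_l$, the empty list and $\nu=0$. It rejects every $\langle b,b\chi\rangle$, so the assumption of Lemma 7 must fail. Hence there are $u\in\tau(C)$ and $p$ such that
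$$(u\theta_l)|_p=g\theta_l,\qquad (u\theta_i)|_p\text{ is an instance of }(u\theta_l)|_p.\tag{2}$$
Thus $l\in I=I(g,u,p)$. We show that $I$ moves at $i$ every $\xi=(x,p_1,f)\in z_l\setminus z_i$ such that $x$ occurs in $g$, say at position $p_0$.

The term $u\theta_l$ has $f$ at position $pp_0p_1$. If $u$ itself has $f$ there, put $\xi'=\top$. Otherwise $pp_0p_1=p_2p_3$, where $u|_{p_2}$ is a variable $x'$, and we put $\xi'=(x',p_3,f)\in z_l$. In both cases, for every index $j$, we have $\xi'\in z_j$ exactly when $u\theta_j$ has $f$ at $pp_0p_1$.

For $j\in I$ this is equivalent to $\xi\in z_j$, so $\xi\sim_j\xi'$. By (2) we have $\xi'\in z_i$, whereas $\xi\notin z_i$. So $\xi$ is moved, and Lemma 8 gives the bound. ■

**Lemma 10** *At most $n^{O(w\log n)}$ of the substitutions $\theta_l$ have any given shape.*

**Proof.** Keep only the indices with this shape. For each variable $x$ of $C$, the terms $x\theta_l$ differ only in the variables at their leaves. Let $x\kappa$ be their common tree with new variables at those leaves, no variable being used twice. Let $Y$ be the set of variables of $C\kappa$. Then $\theta_l=\kappa\eta_l$, where $\eta_l$ maps $Y$ to variables. Both $Y$ and $\tau(C\kappa)$ have at most $tn$ elements.

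Put $X=Y^2$ and $z_l=\{(y,y')\mid y\eta_l=y'\eta_l\}$. These sets are distinct, because the frames are not renamings of each other. Two pairs are related by $\sim_l$ if they have the same image under $\eta_l$. For $g\in\tau(C)$ and $u\in\tau(C\kappa)$, put
$$I(g,u)=\{j\mid u\eta_j=g\theta_j\}.$$
There are at most $t^2n$ such sets. By Lemma 8 it is enough to verify (∗) with $\delta=1/(24w)$. Suppose it fails for some $i<l$ and some distribution $\mu$ on $z_l\setminus z_i$. We construct filters that contradict Lemma 7.

*The terms that must survive.* Write $\hat y=\langle y\eta_l,y\eta_i\rangle$ for $y\in Y$. Call $(g,c)\in\tau(C)\times\tau_i$ *needed* if $c=u\eta_i$ for some $u$ with $l\in I(g,u)$. There are at most $t^2$ needed pairs. Say that $(g,c)$ *misses* $y$ if $y$ occurs in $g\kappa$ and $\hat y$ is not a subterm of $\langle g\theta_l,c\rangle$.

Fix a needed pair with its witness $u$, and suppose it misses $y$. Since $u\eta_l=g\kappa\eta_l$, the term $u$ has a variable $y_1$ at a position where $g\kappa$ has $y$. We have $y_1\eta_j=y\eta_j$ for all $j\in I(g,u)$, including $j=l$. But $\hat y_1$ is a subterm of $\langle u\eta_l,u\eta_i\rangle=\langle g\theta_l,c\rangle$, so $\hat y_1\ne\hat y$. Therefore $y_1\eta_i\ne y\eta_i$, and $I(g,u)$ moves at $i$ every element of $X$ with $y$ as a component.

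Consequently, each needed pair misses a component of a $\mu$-random element with probability less than $\delta$.

*Choosing the filters.* Draw $4wh$ elements independently from $\mu$. The probability that a given needed pair misses a component in at least $h$ of the draws is at most
$$\binom{4wh}{h}\delta^h\le(4ew\delta)^h\le2^{-h}<t^{-2}.$$
Fix draws for which this happens to no needed pair. Let $A$ list $\hat y$ for each of the $8wh=L$ components $y$ of the drawn elements.

Next draw $g_1,\dots,g_{4wh}$ independently from the distribution given by the cover of $C$. Each variable of $C$ occurs in at least $4h$ of them in expectation. By the Chernoff bound, it occurs in fewer than $2h$ with probability at most $e^{-h/2}<1/t$. Fix draws in which every variable occurs in at least $2h$ of the $g_j$.

Let $A_j$ consist of the entries of $A$ whose $y$ occurs in $g_j\kappa$. The filters $(g_j\theta_l,A_j,2h)$ form an admissible set, and each entry of $A$ lies in at least $2h$ of the lists $A_j$.

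*The contradiction.* Every subterm of a term $\langle u\theta_l,u\theta_i\rangle$ with $u\in\tau(C)$ has the form $\langle u'\eta_l,u'\eta_i\rangle$ with $u'\in\tau(C\kappa)$. If its first component is $g_j\theta_l$, then $(g_j,u'\eta_i)$ is needed. The subterm then lacks at most $2(h-1)$ entries of $A_j$, and is not rejected. So Lemma 7 supplies a substitution $\chi$.

Call an entry $\hat y$ *wrong* if $y\eta_i\ne y\eta_l\chi$. A wrong entry is not a subterm of any $\langle b,b\chi\rangle$. Every drawn element $(y,y')$ has $y\eta_l=y'\eta_l$ and $y\eta_i\ne y'\eta_i$, so it contributes a wrong entry. There are thus at least $4wh$ wrong entries, each lying in at least $2h$ of the $4wh$ lists. Some $A_j$ contains at least $2h$ of them. Its filter rejects $\langle g_j\theta_l,g_j\theta_l\chi\rangle$, contrary to Lemma 7. ■

**Theorem 11** *The algorithm exactly identifies every local Horn expression with predicate arity at most $a$ and cover number at most $w$. It makes $n^{O(a+w\log n)}$ equivalence queries and runs in time $n^{O(a+w^2\log n)}$. Every clause in its queries has length $n^{O(a)}$. Its hypotheses have cover number at most $w$, and are range restricted or constrained whenever the target is.*

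**Proof.** By Lemmas 9 and 10, at most $m\cdot n^{O(w\log n)}$ frames are stored. Lemma 6 then bounds the number of iterations. The run is finite even if the counterexamples keep growing, since there are only finitely many frames with at most $t$ terms, up to renaming.

Every diagram considered has at most $\max(n,t^2)$ terms, each of length at most $n$. This bounds the length of the clauses, and shows that a minimisation takes time $n^{O(a)}$. By Lemmas 1, 3 and 5, the closure in step 2(a) and the renaming tests in step 2(c) cost $n^{O(a+w)}$ per clause of $H$. Step 2(b) replaces $B$ at most $t$ times, and (1) bounds the pairings tried for each stored frame between replacements. The statements about the hypotheses follow from Lemmas 3 and 5. ■

**Corollary 12** *At constant predicate arity, local Horn expressions of constant cover number are learnable in time $n^{O(\log n)}$. This includes all guarded range restricted expressions. For cover number polylogarithmic in $n$, the time is still quasi-polynomial.*

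## 5 Constrained Horn Expressions and Small Cuts

View $\tau(C)$ as a directed graph, with edges from each term to its arguments. A *cut* of $C$ is a set $W\subseteq\tau(C)$ that meets every path from a maximal term to a variable. The variables form a cut, and so do the maximal terms. A constrained clause therefore has a cut of size at most $a$, and a clause with $j$ literals has one of size at most $aj$. The terms of a cut contain all the variables, so the cover number is at most $|W|$.

The basic matchings of [AK00] are fixed on the variables and extended upwards. We fix the correspondence on a cut instead. Given $r\ge1$, modify the algorithm so that the admissible sets are the sets of at most $r$ filters of the form $(b,[\langle b,c\rangle],1)$. Such a filter rejects $\langle b,c'\rangle$ exactly when $c'$ is an instance of $b$ and $c'\ne c$.

**Theorem 13** *The modified algorithm identifies, in time $n^{O(a+r)}$, every local Horn expression whose clauses have cuts of size at most $r$. In particular, constrained Horn expressions are learnable in time $n^{O(a)}$.*

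**Proof.** Lemmas 3 to 7 hold unchanged with $w=r$, and there are at most $(t^2+1)^r$ admissible sets. It suffices to show that $n^{O(r)}$ frames are assigned to a clause $C$ with a cut $W$ of size at most $r$.

Let $U$ consist of $W$ and all terms reachable from a maximal term by a path that avoids $W$. Each term of $U$ is built from members of $W$ by function symbols. The *type* of $\theta_l$ consists of
$$E=\{(u,u')\in U^2\mid u\theta_l=u'\theta_l\}$$
and the set $J$ of those $u\in W$ for which $u\theta_l$ is not a proper subterm of any term of $W\theta_l$.

To count types, regard the members of $W$ as formal variables and the terms of $U$ as terms in these variables. Select pairs from $E$ one at a time, each not unified by the most general unifier of those already selected. Each selection eliminates a formal variable, so at most $r$ pairs are selected. At the end, $E$ is exactly the set of pairs identified by their most general unifier. Hence there are at most $2^r(t^2+1)^r$ types.

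Let $i<l$ have the same type, and write $u\lambda=\langle u\theta_l,u\theta_i\rangle$. Use the filters $(u\theta_l,[u\lambda],1)$ for $u\in J$. A subterm of a term of $\tau(C)\lambda$ is of one of two kinds.

- It is a proper subterm of a term of $W\lambda$. Then its first component is not $u\theta_l$ for any $u\in J$.
- It is $u'\lambda$ with $u'\in U$. If $u'\theta_l=u\theta_l$ for some $u\in J$, then also $u'\theta_i=u\theta_i$, so it equals $u\lambda$.

In neither case is it rejected. Lemma 7 gives $\chi$ with $u\theta_l\chi=u\theta_i$ for all $u\in J$.

Within one type, the tuples $(u\theta_l)_{u\in J}$ therefore form a chain under generalisation. A proper instance of a tuple has more occurrences of function symbols, or equally many and fewer distinct variables. So the chain has at most $(rn+1)^2$ members up to renaming. Given the tuple, each remaining term of $W\theta_l$ is one of its at most $t$ subterms, and the images of $W$ determine $\theta_l$. Each type thus accounts for at most $(rn+1)^2t^r$ frames. ■

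## 6 A Lower Bound

We use one binary function symbol and two unary predicates $P,Q$. The adversary answers according to a fixed theory $T_*$ with which almost all targets agree on any short query, as in the method of approximate fingerprints [Ang90]. Recursion is used to hide the membership queries that would otherwise distinguish the targets. The notation of this section is independent of the previous ones.

Let $n$ be sufficiently large, and let $2\le c\le\log n$. Let $K=2^\ell$ be the largest power of two with $K^6\le n$, and put
$$D=\lceil c\log n\rceil+1,\qquad d=\left\lfloor\frac{\ell}{24\log c}\right\rfloor,\qquad N=\frac1K\binom Kd.$$
Then $D\le8c\ell<K$, and
$$\log\binom Dd\le\frac{\ell}{24\log c}\,\log(192e\,c\log c)\le\frac\ell2.$$
So $\binom Dd\le K/2$. Also $(K/d)^d/K\le N\le2^{\ell^2}$, which gives $N=n^{\Omega(\log n/\log c)}$ and $N<2^K$. Write $[K]=\{1,\dots,K\}$.

We need versions of the universal sets and splitters of [NSS95].

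**Lemma 14** *There are families $\mathcal U,\mathcal V_1,\dots,\mathcal V_K$ of subsets of $[K]$, with $[K]\in\mathcal U$, $|\mathcal U|\le K^2$ and $|\mathcal V_j|\le K/2$, such that for all $Z\subseteq[K]$:*

1. *If $|Z|\le\ell$, every subset of $Z$ equals $U\cap Z$ for some $U\in\mathcal U$.*
2. *If $|Z|=d$, every $\mathcal V_j$ has a member containing $Z$.*
3. *If $|Z|\le D$, there is a $j$ with $|V\cap Z|\le\ell$ for all $V\in\mathcal V_j$.*

**Proof.** Let $\mathcal U$ consist of $[K]$ and $K^2-1$ random subsets. It is enough to check property 1 for $|Z|=\ell$, and it fails with probability at most $K^{\ell+1}(1-1/K)^{K^2-1}<1$.

Choose independent random maps $h_j:[K]\to[D]$, and let $\mathcal V_j=\{h_j^{-1}(I)\mid I\subseteq[D],\ |I|=d\}$. Property 2 always holds. For fixed $Z$, $j$ and $I$ with $|Z|\le D$,
$$\Pr\bigl[\,|Z\cap h_j^{-1}(I)|\ge\ell\,\bigr]\le\binom D\ell\Bigl(\frac dD\Bigr)^{\ell}\le\Bigl(\frac{ed}{\ell}\Bigr)^{\ell}\le\frac1K.$$
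So each $j$ fails for $Z$ with probability at most $1/2$, and all fail with probability at most $2^{-K}$. There are fewer than $2^K$ such sets $Z$. ■

Take variables $x_1,\dots,x_K,y_1,\dots,y_K$. For $S\subseteq[K]$, let $g_S$ be the list $[x_1,\dots,x_K,v_1,\dots,v_K]$, where $v_i=y_i$ for $i\in S$ and $v_i=x_i$ otherwise. Lists are written by nesting the binary symbol. Put $g=g_{[K]}$. Let $\theta_S$ replace $y_i$ by $x_i$ for all $i\notin S$, so that $g_{S'}\theta_S=g_{S'\cap S}$.

The *support* of a substitution $\theta$ on these variables is $Z(\theta)=\{i\mid x_i\theta\ne y_i\theta\}$. The term $g\theta$ determines $\theta$, and
$$g_S\theta=g_{S'}\theta\iff S\cap Z(\theta)=S'\cap Z(\theta).\tag{3}$$

Let $\mathcal S$ consist of $\mathcal U$ and all sets $U\cap V$ with $U\in\mathcal U$ and $V\in\bigcup_j\mathcal V_j$. Define
$$C_0:\quad\{P(g_S)\mid S\in\mathcal S\}\to Q(g),$$
$$E_j:\quad\{P(g)\}\cup\{Q(g_V)\mid V\in\mathcal V_j\}\to Q(g).$$
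For a tuple $R=(R_1,\dots,R_K)$ of subsets of $[K]$, obtain $C_R$ by adding $P(g_{R_1}),\dots,P(g_{R_K})$ to the antecedent of $C_0$. The targets are
$$T_R=\{C_R,E_1,\dots,E_K\}.$$
Every antecedent contains $P(g)$, so $T_R$ is range restricted and has cover number 1. Its length is $O(K^5)$, and hence at most $n$.

Let $T_*$ consist of $E_1,\dots,E_K$ and all instances $C_0\theta$ with $|Z(\theta)|\le\ell$. Further instantiation can only shrink a support.

**Lemma 15** *$T_R\models T_*$ for every $R$. Moreover, $T_*\models C_0\theta$ whenever $|Z(\theta)|\le D$.*

**Proof.** If $|Z(\theta)|\le\ell$, then $C_R\theta=C_0\theta$ by (3) and property 1. This proves the first statement.

Now let $Z=Z(\theta)$ have size at most $D$, and take $j$ from property 3. For $V\in\mathcal V_j$, the support of $\theta_V\theta$ is $V\cap Z$, so $C_0\theta_V\theta\in T_*$. Its antecedent consists of the atoms $P(g_{S\cap V}\theta)$ with $S\in\mathcal S$. By property 1, some $U\in\mathcal U$ agrees with $S$ on $V\cap Z$. By (3) the atom equals $P(g_{U\cap V}\theta)$, which is in the antecedent of $C_0\theta$.

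From that antecedent we can therefore derive $Q(g_V\theta)$ for all $V\in\mathcal V_j$. The clause $E_j\theta$ then gives $Q(g\theta)$. ■

**Lemma 16** *Let $\Delta\to\beta$ have $\lambda\le n^c$ literals, and suppose that $T_*$ does not entail it. For uniformly random $R$, the probability that $T_R$ entails it is at most $\lambda2^{-K}$.*

**Proof.** Close $\Delta$ under $T_*$. This gives a term model of $T_*$ in which $\beta$ is false and the true $P$-atoms are those of $\Delta$. If $T_R$ entails the clause, this model falsifies some instance $C_R\theta$. It then falsifies $C_0\theta$, so $|Z(\theta)|>D$ by Lemma 15.

Since $P(g\theta)\in\Delta$, there are at most $\lambda$ candidates for $\theta$, and they do not depend on $R$. For each of them, (3) shows that the terms $g_{R_j}\theta$ are independent and uniform over more than $2^D\ge2n^c$ values. All $K$ atoms $P(g_{R_j}\theta)$ lie in $\Delta$ with probability at most $2^{-K}$. ■

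**Lemma 17** *If $T_*\models H$ and $H$ has fewer than $N$ literals, then $H\not\models C_0\theta_Z$ for some $Z$ of size $d$.*

**Proof.** For $|Z|=d$, let $M_Z$ be the term interpretation whose true atoms are $P(g_S)$ for $S\subseteq Z$ and $Q(g_S)$ for $S\subsetneq Z$. It falsifies $C_0\theta_Z$.

If an instance $C_0\theta$ or $E_j\theta$ is false in $M_Z$, then $P(g\theta)$ is true and $Q(g\theta)$ is false. So $g\theta=g_Z$ and $\theta=\theta_Z$. By property 2, the antecedent of $E_j\theta_Z$ contains the false atom $Q(g_Z)$. Hence $C_0\theta_Z$ is the only false instance.

Suppose $H\models C_0\theta_Z$. Then $M_Z$ falsifies some clause $\Delta\to\beta$ of $H$ under an assignment $\phi$. Take a derivation of $\beta$ from $\Delta$ by $T_*$, and consider its first step whose conclusion is false under $\phi$. This step is some $C_0\theta$ with $|Z(\theta)|\le\ell$ and $\theta\phi=\theta_Z$. Thus $Z\subseteq Z(\theta)$. No step derives a $P$-atom, so $P(g\theta)\in\Delta$.

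Charge $Z$ to this literal of $H$. The literal determines $\theta$, so it is charged at most $2^\ell=K$ times. If $H$ entailed every $C_0\theta_Z$, it would have at least $\binom Kd/K=N$ literals. ■

**Theorem 18** *There is an $\varepsilon>0$ such that the following holds for all sufficiently large $n$ and all $2\le c\le\log n$. Consider any learner, in the model of Section 2.2, for range restricted expressions of cover number 1 over the signature above. In some run, with target and positive counterexamples of length at most $n$, either one of its queries contains a clause with more than $n^c$ literals, or its queries contain at least $n^{\varepsilon\log n/\log c}$ literals in total.*

**Proof.** Answer as follows for as long as every clause has at most $n^c$ literals and the total is less than $N$. Answer membership queries according to $T_*$. Given a hypothesis $H$, return one of its clauses that $T_*$ does not entail, if there is one. Otherwise return the clause $C_0\theta_Z$ of Lemma 17. This clause belongs to $T_*$ and has length at most $n$.

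By Lemma 15, these answers are correct for $T_R$ unless $T_R$ entails a clause that was declared not entailed. The learner wrote all such clauses. By Lemma 16, this happens for at most a fraction $N2^{-K}<1$ of the tuples $R$. So some target $T_R$ is consistent with all the answers. No equivalence query has been answered "Yes", so on this target the learner must exceed one of the two limits. ■

Taking $c$ constant, and then $c=\log n$, gives the following.

**Corollary 19** *For this class, the best running time of a learner whose individual clauses have length polynomial in $n$ is $n^{\Theta(\log n)}$. Every learner needs time $n^{\Omega(\log n/\log\log n)}$.*

The negative counterexamples in the proof are clauses of the learner's own hypothesis, and Section 2.2 does not count them in $n$. The corollary depends on this convention. Without it, a learner could enlarge its time allowance by proposing very long false clauses.

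## 7 Comparison of results

| | Class | Time |
|---|---|---|
| [Kha99b], [AK00] | range restricted, $t$ terms per clause | $n^{O(a+t)}$ |
| [AK02] | closed, $k$ variables per clause | $n^{O(a+k)}$ |
| [Ari97] | acyclic constrained, with hint queries | $n^{O(a)}$ |
| Theorem 13 | constrained | $n^{O(a)}$ |
| Theorem 13 | local, cuts of size $r$ | $n^{O(a+r)}$ |
| Theorem 11 | local, cover number $w$ | $n^{O(a+w^2\log n)}$ |
| Corollary 19 | range restricted, $a=w=1$, learner's clauses of polynomial size | $n^{\Theta(\log n)}$ |

The least values of the parameters satisfy $w\le r\le k\le t$. For guarded range restricted expressions of constant arity, $k$ can be proportional to $n$. There the earlier bounds are exponential and ours is $n^{O(\log n)}$. Entailment for this class is decidable in polynomial time, so Theorem 18 separates the cost of learning from the cost of reasoning.

The comparison has two limits. The bounds of [AK00, AK02] count distinct terms, whereas $n$ measures written length, which can be much larger when subterms are shared. Also, a function free clause has $w=k$, so our upper bounds give no improvement in that case.
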